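\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Gaussian Extremality in a Mixed Entropy Inequality under Curvature Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a discrete $Z$ and an independent continuous $X$, the deficit in the inequality $h(X+Z)\le H(Z)+h(X)$ is the uncertainty about $Z$ left by the noise. We show that Gaussian noise with covariance $\sigma^2I$ is extremal for this deficit, for every discrete $Z$ and in every dimension. It gives the smallest deficit among densities $e^{-V}$ with $\nabla^2V\preceq\sigma^{-2}I$, log-concave or not, and the largest among those with $\nabla^2V\succeq\sigma^{-2}I$. When $Z$ takes finitely many values, the same holds for the least probability of error, for list decoding and for Arimoto's conditional entropies. As a consequence we find the exact supremum of the deficit over the second class of noises and all inputs that are unit separated in the maximum norm. An example in high dimension shows that the analogous upper bound for the mean square error fails by an arbitrarily large factor.
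\end{abstract}

\section{Introduction}
A discrete quantity $Z$ is often observed only after an independent continuous noise $X$ has been added to it. The steps of a molecular motor and the codewords on an additive channel are examples. Another is a one bit memory, modeled by a particle that fluctuates in one of two identical potential wells. Here $Z$ locates the well and $X$ has density $e^{-V}$, where $V$ is the shape of the well in units of $k_BT$. Resetting a fair bit lowers the entropy of the particle by $\ln2-\delta(X,Z)$, where
\begin{equation}\label{eq:deficit}
\delta(X,Z)=H(Z)+h(X)-h(X+Z)\ge0.
\end{equation}
The deficit $\delta$ is thus the correction that overlapping wells make to Landauer's value $\ln 2$ \cite{Landauer}. The noise is Gaussian only when the well is exactly harmonic, and one would like to control $\delta$ knowing only a bound on the stiffness $\nabla^2V$.

Melbourne, Talukdar, Bhaban and Salapaka \cite{MTBS} proved that for integer valued $Z$ and Gaussian $X$ with standard deviation $\sigma<1/2$,
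\begin{equation}\label{eq:source}
\delta(X,Z)\le\frac{e^{-1/8\sigma^2}}{\sqrt{2\pi}}\left(\frac1{2\sigma}+7\right).
\end{equation}
They gave a lower bound of order $\sigma e^{-1/8\sigma^2}$ for a fair bit, and proposed extensions to other discrete sets and to log-concave noise. With Madiman \cite{MTBMS} they treated spherically symmetric log-concave noise in $\R^d$, allowing bi-Lipschitz distortions that depend on the input. Their upper bound involves the tail of $|X|$ and factors that grow with $d$. For Gaussian noise, small noise asymptotics and further bounds appear in \cite{ABAK,Furuya,GST}. General mixtures are bounded through pairwise overlaps in \cite{KT,Lee}.

We compare the deficit directly with its Gaussian value, with the input held fixed and no loss of constants. A bound on the variance does not permit this: for a binary input, the worst noise of given variance is not Gaussian \cite{SV}. We show that a bound on the curvature of $V$ does, in either direction.

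\subsection{Contribution}
Let $G$ be a standard Gaussian vector in $\R^d$. We prove that for every discrete $Z$,
\begin{align}
\nabla^2V\preceq\sigma^{-2}I&\ \Longrightarrow\ \delta(X,Z)\ge\delta(\sigma G,Z),\label{eq:lower}\\
\nabla^2V\succeq\sigma^{-2}I&\ \Longrightarrow\ \delta(X,Z)\le\delta(\sigma G,Z).\label{eq:upper}
\end{align}
The noise need not be symmetric or have independent coordinates, and in \eqref{eq:lower} it need not be log-concave. For $Z$ with finitely many values we find the cases of equality. For such $Z$ we also prove both comparisons for the least probability of error, and for every supermodular measure of uncertainty. They therefore apply to each individual code at each block length. These results come from one theorem, which uses the curvature of $V$ only along differences of input values.

We then determine how far the bounds can be improved. The supremum of the deficit is found exactly for noise as in \eqref{eq:upper} and inputs that are unit separated in the maximum norm. We also construct inputs for which the analogue of \eqref{eq:upper} for the mean square error fails by any prescribed factor.

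Some cases can be reached from earlier work. Inequality \eqref{eq:upper} alone also follows quickly from Harg\'e's convex domination theorem \cite{Harge}. Remark~\ref{rmk:convex} gives the argument, and shows that convex domination yields neither \eqref{eq:lower} nor the comparison of error probabilities. For log-concave noises on the line, error probabilities can be compared by Lehmann's theory \cite{Lehmann}. When both noises are Gaussian and only the input changes, our entropy comparison is due to Aishwarya and Li \cite{AL}.

The proof uses the motion in a doubled space of Bezdek and Connelly \cite{BC}, which also appears in \cite{AL}. The derivative along the motion is computed in the manner of Csik\'os \cite{Csikos} and of the Gaussian comparison theorems of Slepian and Kahane \cite{Slepian,Kahane}. What we add is to put different, non-Gaussian noises on the two halves of the doubled space.

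\subsection{Organization}
Section II defines the classes of noise and the measures of uncertainty. Section III proves the comparisons, and Section IV gives the exact constant and the examples. Sections V and VI contain conclusions and open questions.

\section{Background}
Throughout, $X$ has density $f=e^{-V}$ on $\R^d$ and is independent of $Z$, and $G$ is a standard Gaussian vector of the appropriate dimension, independent of both. A discrete $Z$ takes the values $z_i$ with probabilities $p_i>0$. Entropies are in nats.

\begin{defn}
We call $X$ \emph{$\sigma$-strongly log-concave} if $V(x)-|x|^2/2\sigma^2$ is convex, the value $+\infty$ being allowed. We call $X$ \emph{$\sigma$-semi-log-convex} if this function is real valued and concave.
\end{defn}

For smooth $V$ these are the hypotheses of \eqref{eq:upper} and \eqref{eq:lower} respectively. The first class contains $\sigma G$ conditioned on a convex set. The second, with $\sigma^2=1/2$, contains vectors of independent standard Cauchy variables. These are not log-concave and have no independent Gaussian summand.

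Put $a_i(y)=p_if(y-z_i)$ and $\|a\|_1=\sum_ia_i$. Given $X+Z=y$, the probability of $Z=z_i$ is $a_i(y)/\|a(y)\|_1$. We use
\begin{equation}\label{eq:cond}
\delta(X,Z)=H(Z\mid X+Z)=\int\sum_ia_i\ln\frac{\|a\|_1}{a_i}\,dy
\end{equation}
as the definition of the deficit. Expanding the logarithm, as in \cite{MTBS}, gives \eqref{eq:deficit} whenever $H(Z)$ and $h(X)$ are finite.

\begin{defn}
An \emph{uncertainty function} is a continuous $\Psi:[0,\infty)^n\to\R$ with $\Psi(ca)=c\Psi(a)$ for $c\ge0$. For $Z$ with $n$ values, let
\[
U_\Psi(X,Z)=\int\Psi(a_1(y),\dots,a_n(y))\,dy.
\]
We call $\Psi$ \emph{supermodular} if
\[
\Psi(a\vee a')+\Psi(a\wedge a')\ge\Psi(a)+\Psi(a'),
\]
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. We call $\Psi$ \emph{regular} if it is $C^2$ on $(0,\infty)^n$ and $|a_i\partial_i\Psi(a)|\le C\|a\|_1$ there for all $i$.
\end{defn}

The integral converges because $|\Psi(a)|\le C\|a\|_1$. By homogeneity, a comparison that holds for all probability vectors $p$ holds for all positive weights. A regular $\Psi$ is supermodular exactly when $\partial_i\partial_j\Psi\ge0$ for $i\ne j$.

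\begin{prop}\label{prop:examples}
For $Z$ with finitely many values, each of the following is an increasing function of $U_\Psi(X,Z)$ for a supermodular $\Psi$:
\begin{enumerate}
\item the deficit $\delta(X,Z)$;
\item the least probability that a list of $L$ values, chosen from the observation $X+Z$, misses $Z$;
\item Arimoto's conditional entropy $\frac{\alpha}{1-\alpha}\ln\int\|a\|_\alpha\,dy$, for $0<\alpha<\infty$ and $\alpha\neq1$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $S(a)=\sum_i\theta(a_i)$ with $\theta$ nondecreasing. The numbers $S(a)$ and $S(a')$ lie between $S(a\wedge a')$ and $S(a\vee a')$, and the two pairs have the same sum. Hence a convex function of $S$ is supermodular.

The deficit corresponds to
\[
\Psi_H(a)=\|a\|_1\ln\|a\|_1-\sum_ia_i\ln a_i,
\]
and the last sum does not affect supermodularity. The list error corresponds to the sum of all but the $L$ largest $a_i$, which equals $\int_0^\infty(\#\{i:a_i>s\}-L)_+\,ds$. For Arimoto's entropy take $\Psi=(\sum_ia_i^\alpha)^{1/\alpha}$ if $\alpha<1$, and its negative if $\alpha>1$.
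\end{proof}

The case $L=1$ is the least probability of error. The function $\Psi_H$ is regular, since $a_i\partial_i\Psi_H=a_i\ln(\|a\|_1/a_i)$ lies in $[0,\|a\|_1]$, and
\begin{equation}\label{eq:strict}
\partial_i\partial_j\Psi_H(a)=1/\|a\|_1>0,\qquad i\ne j.
\end{equation}
Other uncertainty functions may have to be smoothed.

\begin{lem}\label{lem:smooth}
Let $\Psi$ be an uncertainty function and $\eta_\varepsilon$ a smooth probability density supported in $[-\varepsilon,\varepsilon]^n$. Then
\[
\Psi^\varepsilon(a)=\int\Psi(a_1e^{u_1},\dots,a_ne^{u_n})\,\eta_\varepsilon(u)\,du
\]
is a regular uncertainty function, supermodular if $\Psi$ is. Each of its derivatives in the variables $\ln a_i$ is $O(\|a\|_1)$. Moreover $|\Psi^\varepsilon(a)-\Psi(a)|\le o(1)\|a\|_1$ as $\varepsilon\to0$, uniformly in $a$.
\end{lem}

\begin{proof}
Scaling the coordinates and averaging preserve continuity, homogeneity and supermodularity. In the variables $\ln a_i$ the formula is a convolution. Derivatives may thus be put on $\eta_\varepsilon$ and bounded using $|\Psi(a)|\le C\|a\|_1$. The last claim follows from uniform continuity on bounded sets and homogeneity.
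\end{proof}

\section{Bounds under Curvature Assumptions}
We first compute how the uncertainty changes when the input values move.

\begin{lem}\label{lem:motion}
Let $F$ be a positive, locally Lipschitz density on $\R^N$, and let $c_1,\dots,c_n:[t_0,t_1]\to\R^N$ be $C^1$ paths. Let $\Psi$ be regular and supermodular. Put $a_i(t,\xi)=p_iF(\xi-c_i(t))$ and
\begin{align*}
\Phi(t)&=\int\Psi(a(t,\xi))\,d\xi,\qquad b_{ij}=a_ia_j\,\partial_i\partial_j\Psi(a),\\
D_{ij}&=\langle\dot c_i-\dot c_j,\ \nabla\ln a_i-\nabla\ln a_j\rangle,
\end{align*}
with gradients taken in $\xi$. If $D_{ij}\ge0$ almost everywhere for all $i<j$, then
\begin{equation}\label{eq:identity}
\Phi(t_0)-\Phi(t_1)=\int_{t_0}^{t_1}\!\!\int\sum_{i<j}b_{ij}D_{ij}\,d\xi\,dt\ \ge0.
\end{equation}
\end{lem}

\begin{proof}
Since $\partial_i\Psi$ is homogeneous of degree zero, Euler's identity gives $\sum_jb_{ij}=0$. The matrix $(b_{ij})$ is also symmetric, so for any vectors $v_i$ and $s_i$,
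\begin{equation}\label{eq:laplace}
\sum_{i,j}b_{ij}\langle v_i,s_j\rangle=-\sum_{i<j}b_{ij}\langle v_i-v_j,s_i-s_j\rangle.
\end{equation}
Let $J=\sum_ia_i\,\partial_i\Psi(a)\,\dot c_i$. Both $\Psi(a)$ and $J$ are locally Lipschitz in $(t,\xi)$, and almost everywhere
\begin{align*}
\partial_t\Psi(a)&=-\sum_i\partial_i\Psi(a)\,\langle\dot c_i,\nabla a_i\rangle,\\
\dv J&=\sum_i\partial_i\Psi(a)\,\langle\dot c_i,\nabla a_i\rangle+\sum_{i,j}b_{ij}\langle\dot c_i,\nabla\ln a_j\rangle.
\end{align*}
Adding these and using \eqref{eq:laplace},
\[
\partial_t\Psi(a)+\dv J=-\sum_{i<j}b_{ij}D_{ij}.
\]
Multiply by $\chi_R(\xi)=\min\{1,(2-|\xi|/R)_+\}$ and integrate over $\xi$ and $t$. Regularity gives $\int|J|\,d\xi\le C$, and $|\nabla\chi_R|\le1/R$. After an integration by parts, the divergence term is therefore $O(1/R)$. Let $R\to\infty$. Dominated convergence applies to the terms $\int\chi_R\Psi(a)\,d\xi$ at $t_0$ and $t_1$. Monotone convergence applies on the right, because $b_{ij}D_{ij}\ge0$ for $i<j$.
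\end{proof}

The next theorem compares two channels that may differ in noise, in input values and in dimension.

\begin{thm}\label{thm:compare}
Let $X$ and $\tilde X$ have densities $e^{-V}$ on $\R^d$ and $e^{-\tilde V}$ on $\R^{\tilde d}$, with $V$ and $\tilde V$ real valued and locally Lipschitz. Let $Z$ and $\tilde Z$ take the values $z_i$ and $\tilde z_i$ with the same probabilities $p_i$, $1\le i\le n$. Suppose that for each $i<j$ there is a number $\kappa_{ij}$ such that, for all $x$ and $\tilde x$,
\begin{align*}
\lambda&\mapsto V(x+\lambda(z_i-z_j))-\kappa_{ij}\lambda^2/2\quad\text{is convex},\\
\lambda&\mapsto\tilde V(\tilde x+\lambda(\tilde z_i-\tilde z_j))-\kappa_{ij}\lambda^2/2\quad\text{is concave}.
\end{align*}
Then $U_\Psi(X,Z)\le U_\Psi(\tilde X,\tilde Z)$ for every supermodular uncertainty function $\Psi$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:smooth} we may assume that $\Psi$ is regular. In Lemma~\ref{lem:motion} take $\xi=(y,\tilde y)\in\R^{d+\tilde d}$, $F(y,\tilde y)=e^{-V(y)-\tilde V(\tilde y)}$ and
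\begin{equation}\label{eq:path}
c_i(t)=(z_i\sin t,\ \tilde z_i\cos t),\qquad0\le t\le\pi/2.
\end{equation}
At $t=0$ all the $a_i$ share the factor $e^{-V(y)}$, which comes out of $\Psi$ and integrates to one. Thus $\Phi(0)=U_\Psi(\tilde X,\tilde Z)$, and likewise $\Phi(\pi/2)=U_\Psi(X,Z)$.

It remains to check the sign of $D_{ij}$. Write $u=z_i-z_j$, $\tilde u=\tilde z_i-\tilde z_j$, $x=y-z_i\sin t$ and $\tilde x=\tilde y-\tilde z_i\cos t$. Almost everywhere,
\begin{equation}\label{eq:D}
\begin{split}
D_{ij}={}&\cos t\,\langle u,\nabla V(x+u\sin t)-\nabla V(x)\rangle\\
&-\sin t\,\langle\tilde u,\nabla\tilde V(\tilde x+\tilde u\cos t)-\nabla\tilde V(\tilde x)\rangle.
\end{split}
\end{equation}
By the convexity hypothesis the first inner product is at least $\kappa_{ij}\sin t$. By the concavity hypothesis the second is at most $\kappa_{ij}\cos t$. Hence $D_{ij}\ge0$, and $\Phi$ is nonincreasing on $[0,\pi/2]$.
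\end{proof}

\begin{rmk}
Suppose $\alpha I\preceq\nabla^2V\preceq\beta I$ with $\alpha>0$, and take $\tilde X=X$ and $\kappa_{ij}=\alpha|z_i-z_j|^2$. Then $h(X+\tilde Z)\le h(X+Z)$ whenever $|\tilde z_i-\tilde z_j|\le\sqrt{\alpha/\beta}\,|z_i-z_j|$ for all $i,j$. The case $\alpha=\beta$ is the Gaussian inequality of \cite{AL} for Shannon entropy.
\end{rmk}

We now fix the input and make one of the two noises Gaussian.

\begin{thm}\label{thm:main}
Let $Z$ be a discrete random vector in $\R^d$, and let $\sigma>0$.
\begin{enumerate}
\item[(a)] If $X$ is $\sigma$-semi-log-convex, then $\delta(X,Z)\ge\delta(\sigma G,Z)$.
\item[(b)] If $X$ is $\sigma$-strongly log-concave, then $\delta(X,Z)\le\delta(\sigma G,Z)$.
\end{enumerate}
Suppose further that $Z$ has finitely many values, and let $E$ be the span of their differences.
\begin{enumerate}
\item[(c)] Both inequalities hold with $\delta$ replaced by $U_\Psi$, for every supermodular $\Psi$. In particular they hold for each quantity in Proposition~\ref{prop:examples}.
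\item[(d)] Equality holds in (a) or (b) if and only if the projection of $X$ on $E$ is Gaussian with covariance $\sigma^2I_E$ and is independent of the projection on $E^\perp$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $\varphi(x)=V(x)-|x|^2/2\sigma^2$. We begin with (c). If $\varphi$ is real valued, it is locally Lipschitz, being convex or concave. Theorem~\ref{thm:compare} then applies with $\tilde Z=Z$ and $\kappa_{ij}=|z_i-z_j|^2/\sigma^2$. The Gaussian is the first noise for (a) and the second noise for (b).

If $\varphi$ is convex and takes the value $+\infty$, make it lower semicontinuous by changing it on a null set. For large $k$ the functions
\[
\varphi_k(x)=\inf_w\{\varphi(w)+k|x-w|\}
\]
are convex and Lipschitz, and they increase to $\varphi$. The functions $e^{-|x|^2/2\sigma^2-\varphi_k(x)}$ are integrable and decrease to $f$. Apply the previous case to their normalizations and let $k\to\infty$. By dominated convergence, $\Phi$ is nonincreasing for $f$ as well. This proves (c), and with it (a) and (b) for finitely many values.

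If $Z$ has infinitely many values, keep only $a_1,\dots,a_n$ in \eqref{eq:cond}. The integrand increases with $n$ to the full integrand, so (a) and (b) follow by monotone convergence.

For (d), the stated condition makes the component of $X+Z$ in $E^\perp$ independent of $Z$ and of the component in $E$. It can be discarded, and equality follows.

Conversely, assume equality, and suppose first that $\varphi$ is real valued. By \eqref{eq:strict} and \eqref{eq:identity}, $D_{ij}=0$ almost everywhere. With $u=z_i-z_j$, equation \eqref{eq:D} gives
\[
\langle u,\nabla\varphi(x+\lambda u)-\nabla\varphi(x)\rangle=0
\]
for almost all $x\in\R^d$ and $\lambda\in(0,1)$. So $\varphi$ is affine on almost every line parallel to $u$, and by continuity on all of them. The slopes agree, because for a finite convex or concave function $\lim_{\lambda\to\infty}\varphi(x+\lambda u)/\lambda$ does not depend on $x$. Since the differences span $E$, the function $\varphi$ is the sum of a linear function on $E$ and a function on $E^\perp$. This is the stated condition.

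There remains case (b) with $\varphi$ not finite. Let $X'=(X+\sigma G)/\sqrt2$. The sum of independent $\sigma$- and $\tau$-strongly log-concave vectors is $\sqrt{\sigma^2+\tau^2}$-strongly log-concave \cite{SW}. Hence $X'$ is $\sigma$-strongly log-concave, and its density is positive. Now $\Phi(\pi/4)$ is the entropy of $Z$ given the two observations $Z/\sqrt2+X$ and $Z/\sqrt2+\sigma G$, and these determine $Z+X'$. Therefore
\[
\delta(X,Z)=\Phi(\pi/2)\le\Phi(\pi/4)\le\delta(X',Z)\le\delta(\sigma G,Z).
\]
Equality forces $X'$ to satisfy the condition in (d). Dividing its characteristic function by that of $\sigma G/\sqrt2$ shows that $X$ satisfies it too.
\end{proof}

In terms of mutual information, the input need not be discrete.

\begin{cor}
Let $Z$ be any random vector in $\R^d$. Then $I(Z;X+Z)\le I(Z;\sigma G+Z)$ if $X$ is $\sigma$-semi-log-convex, and the reverse inequality holds if $X$ is $\sigma$-strongly log-concave.
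\end{cor}

\begin{proof}
For a fixed noise, let $I(\nu)$ be the mutual information when the input has law $\nu$. Let $\nu_n$ be the empirical measure of $n$ independent samples from $\nu$. Concavity gives $\E I(\nu_n)\le I(\nu)$. Weak lower semicontinuity and Fatou's lemma give $\liminf_n\E I(\nu_n)\ge I(\nu)$. So $\E I(\nu_n)\to I(\nu)$. Since $I(\nu_n)$ is $H(\nu_n)$ minus the deficit, Theorem~\ref{thm:main} applies.
\end{proof}

\section{Sharpness of Bounds}
The Gaussian belongs to both classes, so the bounds of Theorem~\ref{thm:main} are attained for every input. We now optimize over the input as well. Let $\gamma$ be the $\mathcal N(0,\sigma^2)$ density and put
\begin{equation}\label{eq:Delta}
\Delta(\sigma)=\int\gamma(y)\ln\Big(\sum_{m\in\Z}e^{(my-m^2/2)/\sigma^2}\Big)dy.
\end{equation}
The sum equals $\sum_m\gamma(y-m)/\gamma(y)$, so $\Delta$ is the integral from which \eqref{eq:source} is derived in \cite{MTBS}.

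\begin{thm}\label{thm:constant}
Let $d\ge1$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] If $X$ is $\sigma$-strongly log-concave and $\|z_i-z_j\|_\infty\ge1$ for $i\ne j$, then $\delta(X,Z)\le d\,\Delta(\sigma)$.
\item[(b)] If $X$ is $\sigma$-semi-log-convex and $Z_n$ is uniform on $\{1,\dots,n\}^d$, then $\liminf_n\delta(X,Z_n)\ge d\,\Delta(\sigma)$.
\item[(c)] $\Delta(\sigma)\sim2\sqrt{2\pi}\,\sigma e^{-1/8\sigma^2}$ as $\sigma\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
By Theorem~\ref{thm:main} it suffices to take $X=\sigma G$. For (a), let $q(y)=\gamma(y)/\sum_m\gamma(y-m)$ and
\[
Q(y)=\sum_{m\ge0}q(y-m)=\frac{\sum_{m\ge0}e^{(my-m^2/2)/\sigma^2}}{\sum_{m\in\Z}e^{(my-m^2/2)/\sigma^2}}.
\]
The terms with $m\ge0$ are nondecreasing in $y$ and the others are decreasing, so $Q$ increases from $0$ to $1$. Also $q(y)=Q(y)-Q(y-1)$. Let $T$ have $d$ independent coordinates with distribution function $Q$. Then for $y\in\R^d$,
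\[
r_i(y):=\prod_{k=1}^dq(y_k-z_{i,k})=P\big(y-T\in z_i+[0,1)^d\big).
\]
These cubes are disjoint, so $\sum_ir_i(y)\le1$. Gibbs' inequality now gives
\[
\delta(\sigma G,Z)\le-\sum_ip_i\,\E\ln r_i(z_i+\sigma G)=d\,\Delta(\sigma).
\]

For (b), independence of the coordinates reduces the claim to $d=1$. Then $\delta(\sigma G,Z_n)$ is the average over $1\le k\le n$ of the integral \eqref{eq:Delta} with the sum restricted to $1-k\le m\le n-k$. Each of these integrals is nonnegative, and all but at most $2M$ of them contain every term with $|m|\le M$. Let $n\to\infty$ and then $M\to\infty$.

For (c), let $B_m=\int\gamma(y)\ln(1+e^{(my-m^2/2)/\sigma^2})\,dy$ for $m\ge1$. The substitution $y=m/2+\sigma^2u/m$ gives
\[
B_m=\frac{\sigma e^{-m^2/8\sigma^2}}{m\sqrt{2\pi}}\int e^{-u/2}\ln(1+e^u)\,e^{-\sigma^2u^2/2m^2}du.
\]
As $\sigma\to0$, the last integral increases to
\[
\int e^{-u/2}\ln(1+e^u)\,du=\int\frac{du}{\cosh(u/2)}=2\pi.
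\]
Subadditivity of $\ln(1+x)$ gives $\Delta\le2\sum_{m\ge1}B_m$. For a lower bound, keep in \eqref{eq:Delta} only $m=0,1$ when $y>0$ and $m=0,-1$ when $y<0$. This leaves twice the part of $B_1$ with $u>-1/2\sigma^2$. Both bounds have the asymptotics stated in (c).
\end{proof}

Taking $X=\sigma G$ in (b) shows that the constant in (a) is exact for every $d$ and $\sigma$. In particular, \eqref{eq:source} can be improved by a factor asymptotic to $8\pi\sigma^2$ and no further, and the improved bound holds for all $\sigma$-strongly log-concave noise. The constant in (c) agrees with the Gaussian asymptotics of \cite{ABAK} for long uniform constellations.

We turn to the measures of uncertainty. Theorem~\ref{thm:compare} cannot be extended to any other uncertainty function.

\begin{prop}
Let $\Psi$ be an uncertainty function for which the conclusion of Theorem~\ref{thm:compare} holds, for all $p$, whenever both noises are standard Gaussian and $|z_i-z_j|\ge|\tilde z_i-\tilde z_j|$ for all $i,j$. Then $\Psi$ is supermodular.
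\end{prop}

\begin{proof}
The quantity $U_{\Psi^\varepsilon}$ is an average of $U_\Psi$ over weights, so $\Psi^\varepsilon$ has the same property. For $\tau>0$,
\[
U_{\Psi^\varepsilon}(G,\tau Z)=\E\,\Psi^\varepsilon\Big(\big(p_ie^{\tau\langle z_i,G\rangle-\tau^2|z_i|^2/2}\big)_{i\le n}\Big).
\]
The bounds of Lemma~\ref{lem:smooth} justify a Taylor expansion in $\tau$ under the expectation. With $b_{ij}=p_ip_j\partial_i\partial_j\Psi^\varepsilon(p)$, and using \eqref{eq:laplace}, the result is
\[
\Psi^\varepsilon(p)-\frac{\tau^2}2\sum_{i<j}b_{ij}|z_i-z_j|^2+o(\tau^2).
\]
Let the $\tilde z_i$ be the vertices of a regular simplex, and obtain the $z_i$ by slightly lengthening the single edge $\{k,l\}$. Comparing the two expansions gives $b_{kl}\ge0$. As $p$, $k$ and $l$ are arbitrary, $\Psi^\varepsilon$ is supermodular, and so is its limit $\Psi$.
\end{proof}

One might still expect the Gaussian to be the worst strongly log-concave noise for $\mmse(Z\mid Y)=\E|Z-\E[Z\mid Y]|^2$ when the input is fixed. This is false. The example uses a noise that hides a function of the input better than the Gaussian does, and an orthogonal code that magnifies the difference.

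\begin{thm}\label{thm:mmse}
For every $C>0$ there are a dimension $d$, a $1$-strongly log-concave $X$ and a finitely valued $Z$ in $\R^d$ with
\[
\mmse(Z\mid X+Z)>C\,\mmse(Z\mid G+Z).
\]
\end{thm}

\begin{proof}
Let $g(x)=\frac12\cos^2(\pi x/4)$ on $[-2,2]$, and $g=0$ elsewhere. This density is $1$-strongly log-concave, since $(-\ln g)''\ge\pi^2/8$ on $(-2,2)$. It also satisfies
\begin{equation}\label{eq:flat}
\sum_{k\in\Z}g(x-2k)=\tfrac12\qquad\text{for all }x.
\end{equation}

Fix an integer $m\ge2$ with $\ln m\ge C$. Let $S$ be uniform on $\{2j/m:0\le j<m\}$, and let $H_0$ be the entropy of $S$ given $(S+G)\bmod2$. Since $\E[e^{\mathrm i\pi(S+G)}\mid S]=e^{\mathrm i\pi S-\pi^2/2}$ depends on $S$, we have $H_0<\ln m$. Choose an integer $N$ and numbers $R_0,R,R_1$ with
\[
\max\{H_0,\tfrac12\ln m\}<R_0<R<R_1<(1-4/N)\ln m.
\]
Let $A=S+2K$, where $K$ is independent of $S$ and uniform on $\{0,\dots,N-1\}$. Take $n$ independent copies $(S_k,A_k)$, write $\mathbf S=(S_1,\dots,S_n)$, and put
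\[
Z=\big(A_1,\dots,A_n,\ \sqrt{2nR}\,e_{\mathbf S}\big)\in\R^n\times\R^{m^n}.
\]
Here the $e_{\mathbf s}$ are the standard basis vectors, indexed by the $m^n$ strings. Let $X$ have independent coordinates, with density $g$ in the first block and standard Gaussian in the second. Then $X$ is $1$-strongly log-concave. We let $n\to\infty$, and use that the maximum of $M$ independent standard Gaussians is $(1+o(1))\sqrt{2\ln M}$ in probability.

First consider the noise $G$. List the strings whose conditional probability, given the first block modulo $2$, is at least $e^{-nR_0}$. There are at most $e^{nR_0}$ of them. By the law of large numbers the list contains $\mathbf S$ with probability tending to one. Select the listed string with the largest coordinate in the second block. The noise in that block is independent of the list and of $\mathbf S$, and $R>R_0$, so the selection is correct with probability tending to one. A wrong selection costs $4nR$ in squared error. Estimating the first block by its observed value, we obtain
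\[
\mmse(Z\mid G+Z)\le n+o(n).
\]

Now consider the noise $X$. Call an index $k\le n$ interior if $A_k+X_k\in[2,2N-2]$. This holds whenever $4\le A_k<2N-4$, so it has probability at least $1-4/N$. For $y\in[2,2N-2]$ and $s\in[0,2)$, the terms $g(y-s-2j)$ with $j<0$ or $j\ge N$ vanish. By \eqref{eq:flat}, $S_k$ is therefore uniform given $A_k+X_k$ whenever $k$ is interior.

Reveal $S_k$ at all other indices. Given this and the first block, $\mathbf S$ is uniform on a set of strings, whose size is at least $e^{nR_1}$ with probability tending to one. The best guess is the string in this set with the largest coordinate in the second block. As $R<R_1$, it is correct with probability tending to zero. Without the revealed values no guess does better. So the conditional probabilities $\rho_{\mathbf s}=P(\mathbf S=\mathbf s\mid X+Z)$ satisfy $\E\max_{\mathbf s}\rho_{\mathbf s}\to0$, and the second block alone gives
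\begin{align*}
\mmse(Z\mid X+Z)&\ge2nR\,\E\Big(1-\sum_{\mathbf s}\rho_{\mathbf s}^2\Big)\\
&\ge2nR\,(1-o(1)).
\end{align*}
Since $2R>\ln m\ge C$, the claim holds for large $n$.
\end{proof}

The example also shows that Theorem~\ref{thm:main}(b) is not an instance of data processing. If $G+Z$ could be simulated from $X+Z$, the mean square errors would be ordered.

\begin{rmk}\label{rmk:convex}
Harg\'e \cite{Harge} proved that a centered $\sigma$-strongly log-concave $X$ satisfies $\E\psi(X)\le\E\psi(\sigma G)$ for convex $\psi$. For finitely valued $Z$, Gibbs' inequality with the Gaussian posterior gives $\delta(X,Z)\le\E\psi(X)$, where
\[
\psi(x)=\sum_ip_i\ln\sum_j\frac{p_j}{p_i}\,e^{(\langle z_j-z_i,x\rangle-|z_j-z_i|^2/2)/\sigma^2}.
\]
This $\psi$ is convex and $\E\psi(\sigma G)=\delta(\sigma G,Z)$, which gives a second proof of Theorem~\ref{thm:main}(b). Parts (a) and (c) do not follow from convex order, even for $\sigma=1$ and a fair bit $Z\in\{0,1\}$.

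For (a), round $G$ at random to one of the two neighboring even integers, preserving the conditional mean, and add an independent uniform variable on $(-\frac14,\frac14)$. The result dominates $G$ in convex order, yet its deficit is zero.

For (c), let $X$ be uniform on $[-\frac32,\frac32]$ and put $w(t)=\E(G-t)_+-\E(X-t)_+$. This function is even, with $w(0)=(2\pi)^{-1/2}-\frac38>0$ and $w'(0)=w'(\infty)=w(\infty)=0$. On $(0,\infty)$ the signs of $w''$ are $+,-,+$. So $w$ rises and then falls to zero, whence $w\ge0$ and $G$ dominates $X$ in convex order. But the least probability of error is $1/3$ for $X$, and $P(G>\frac12)<0.31$ for $G$.
\end{rmk}

\section{Conclusion}
For every discrete input, Gaussian noise gives the smallest deficit under an upper bound on $\nabla^2V$ and the largest under a positive lower bound. For finitely many input values the same is true of error probabilities and of all supermodular uncertainties. In the memory model, harmonic wells thus give the largest correction to $\ln2$ among wells with a given minimum stiffness, and the smallest among those with a given maximum stiffness. Over $\sigma$-strongly log-concave noise and inputs unit separated in the maximum norm, the supremum of the deficit is $d\,\Delta(\sigma)$. No constant independent of the dimension makes the upper comparison true for the mean square error.

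\section{Future Work}
Some log-concave densities, such as the Laplace density, lie in neither of our classes. Our argument also needs the same noise law at every input value, whereas \cite{MTBMS} allows it to vary. We do not know whether the upper bound on the error probability extends to every noise that is a $\sigma$-Lipschitz image of $G$. Finally, the dimension in Theorem~\ref{thm:mmse} is very large, and it would be of interest to find the best constant in each fixed dimension.

\begin{thebibliography}{99}

\bibitem{AL} G.~Aishwarya and D.~Li, ``The Kneser--Poulsen phenomena for entropy,'' \emph{Int. Math. Res. Not.}, 2025.

\bibitem{ABAK} A.~Alvarado, F.~Br\"annstr\"om, E.~Agrell and T.~Koch, ``High-SNR asymptotics of mutual information for discrete constellations with applications to BICM,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

\bibitem{BC} K.~Bezdek and R.~Connelly, ``Pushing disks apart: the Kneser--Poulsen conjecture in the plane,'' \emph{J. Reine Angew. Math.}, vol.~553, 2002.

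\bibitem{Csikos} B.~Csik\'os, ``On the volume of the union of balls,'' \emph{Discrete Comput. Geom.}, vol.~20, 1998.

\bibitem{Furuya} T.~Furuya, H.~Kusumoto, K.~Taniguchi, N.~Kanno and K.~Suetake, ``Theoretical error analysis of entropy approximation for Gaussian mixtures,'' arXiv:2202.13059.

\bibitem{GST} A.~Girish, S.~Shamai and E.~Telatar, ``High signal-to-noise ratio asymptotics of entropy-constrained Gaussian channel capacity,'' arXiv:2601.09864.

\bibitem{Harge} G.~Harg\'e, ``A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces,'' \emph{Probab. Theory Related Fields}, vol.~130, 2004.

\bibitem{Kahane} J.-P.~Kahane, ``Une in\'egalit\'e du type de Slepian et Gordon sur les processus gaussiens,'' \emph{Israel J. Math.}, vol.~55, 1986.

\bibitem{KT} A.~Kolchinsky and B.~D.~Tracey, ``Estimating mixture entropy with pairwise distances,'' \emph{Entropy}, vol.~19, 2017.

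\bibitem{Landauer} R.~Landauer, ``Irreversibility and heat generation in the computing process,'' \emph{IBM J. Res. Develop.}, vol.~5, 1961.

\bibitem{Lee} N.~Lee, ``On the entropy of general mixture distributions,'' arXiv:2602.15303.

\bibitem{Lehmann} E.~L.~Lehmann, ``Comparing location experiments,'' \emph{Ann. Statist.}, vol.~16, 1988.

\bibitem{MTBMS} J.~Melbourne, S.~Talukdar, S.~Bhaban, M.~Madiman and M.~V.~Salapaka, ``The differential entropy of mixtures: new bounds and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022; arXiv:1805.11257.

\bibitem{MTBS} J.~Melbourne, S.~Talukdar, S.~Bhaban and M.~V.~Salapaka, ``Error bounds on a mixed entropy inequality,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018; arXiv:1805.11260.

\bibitem{SW} A.~Saumard and J.~A.~Wellner, ``Log-concavity and strong log-concavity: a review,'' \emph{Stat. Surv.}, vol.~8, 2014.

\bibitem{SV} S.~Shamai and S.~Verd\'u, ``Worst-case power-constrained noise for binary-input channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.

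\bibitem{Slepian} D.~Slepian, ``The one-sided barrier problem for Gaussian noise,'' \emph{Bell Syst. Tech. J.}, vol.~41, 1962.

\end{thebibliography}

\end{document}
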